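# Arbitrary bifurcation diagrams and a sharp noise threshold in a mean-field game for homogeneous flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field game of Grover, Bakshi and Theodorou imitates an uncontrolled flocking model whose steady states form a single pitchfork for every symmetric bistable self-propulsion force. We examine how far the imitation extends. We construct bistable forces for which the steady states of the game, in a bounded window of mean velocities and control penalties, approximate any prescribed reflection-symmetric, structurally stable bifurcation diagram. Examples include any number of changes of stability, and isolated closed branches, which the uncontrolled model never has. If the window is rescaled to small means and small penalties, the potential can be arbitrarily close to the original quartic $\alpha(x^4/4-x^2/2)$ in $C^{3,\gamma}$, for any $\gamma<1$. In the other direction, the diagram is exactly one pitchfork whenever an associated even Schrödinger potential is a double well. For the quartic with noise intensity $\sigma$, this holds if and only if $\sigma^2\ge\alpha/3$. Below this threshold, the zero mean state loses and then regains stability as control becomes cheaper. Above it, $C^{3,\gamma}$ cannot be replaced by $C^4$ in the construction. Stability is understood spectrally throughout.

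> **Agents that align because of a force and agents that align to lower a cost can show the same transition to flocking. We show that this agreement is fragile. A small change in the self-propulsion leaves the first population with its single transition, but can give the second an essentially arbitrary pattern of transitions when control is cheap. We also give an explicit condition that guarantees a single transition, and use it to find the exact noise level below which the standard game has further ones.**

## I. Introduction

Continuum flocking models combine self-propulsion, alignment and noise. In the spatially homogeneous model of Barbaro, Cañizo, Carrillo and Degond [2], a zero mean steady state gives way to a symmetric pair of flocks. This transition is well understood [3,4]. In one dimension it does not depend on the quartic form of the self-propulsion potential: Alecio [5] showed that symmetric bistable potentials give at most three steady states.

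Grover, Bakshi and Theodorou [1] replaced the alignment force by a control, which each agent chooses so as to minimize its own cost. They developed a linear stability theory for the resulting mean-field game (MFG), valid for general gradient self-propulsion, and proposed it as a tool for designing collective behavior. For the quartic potential, their computations show a pitchfork as the control penalty decreases. They also show a second bifurcation when the noise is below a critical level, which was not determined. It is natural to ask whether the resemblance between the two models can be made into a theorem for bistable potentials, and which diagrams a designer can obtain.

Later studies treat travelling waves in a kinetic game [6], and bifurcations in other games with a scalar state [7]. The closest global results known to us concern the Kuramoto MFG, which has no self-propulsion. Carmona, Cormier and Soner [8] established its synchronization transition. Cesaroni and Cirant [9] proved uniqueness of the synchronized state at strong coupling in the ergodic game. Munoz [10] proved uniqueness at all supercritical couplings in the discounted game, by showing that the self-consistency map is concave. For the flocking game, the classical route to concavity is the GHS inequality [11]. It would require the potential $Q$ of Eq. (3) below to have a convex derivative on $(0,\infty)$, and this fails for the quartic at every noise level.

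This paper makes three contributions.

1. On a bounded window, the function whose zeros are the flocks of the game can approximate, up to a positive factor, any smooth function of the mean velocity and the penalty that is even in the mean (Theorem III.2). This is achieved by a single bistable potential. After rescaling the window, it is a $C^{3,\gamma}$-small perturbation of the quartic.
2. If $Q$ is an even double well, the complete diagram is one pitchfork (Theorem III.6).
3. The critical noise level observed in Ref. [1] is $\sigma^2=\alpha/3$. Above it, the pitchfork persists under even $C^4$-small perturbations supported in $[-1,1]$, so the regularity in the first result cannot be raised to $C^4$ (Theorem III.7).

## II. Uncontrolled formulation

Call a potential $U$ *admissible* if it is smooth and even, and coincides for large $|x|$ with a nonconstant even polynomial with positive leading coefficient. All self-propulsion potentials below are admissible. Call $U$ *bistable* if $U'<0$ on $(0,x_1)$ and $U'>0$ on $(x_1,\infty)$ for some $x_1>0$. The standard example is
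$$U_\alpha(x)=\alpha\left(\frac{x^4}{4}-\frac{x^2}{2}\right),\qquad \alpha>0 .$$

Without control, the velocity of an agent obeys
$$dx=-U'(x)\,dt+\theta(\mu-x)\,dt+\sigma\,dW_t ,$$
where $\mu$ is the population mean and $\theta>0$ is the alignment strength.

### A. Fixed points

A steady density is proportional to $\exp[-(2U+\theta(x-\mu)^2)/\sigma^2]$. Integration by parts shows that its mean equals $\mu$ exactly when
$$\Psi(\mu,t)\equiv\int U'(x)\,e^{-2U(x)/\sigma^2}\,\frac{e^{-(x-\mu)^2/2t}}{\sqrt{2\pi t}}\,dx=0,\qquad t=\frac{\sigma^2}{2\theta}. \tag{1}$$
We record two consequences for comparison. The first is a standard property of Gaussian smoothing (compare Ref. [12]), and the second is essentially contained in Ref. [5]. An *isola* is a simple closed curve of steady states in the plane of the mean and the parameter.

**Lemma II.1.** *(i) The uncontrolled model has no isola in the $(\mu,\theta)$ plane.*

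*(ii) If $U$ is bistable, there is $\theta_c>0$ such that the model has one steady state for $\theta\le\theta_c$ and three for $\theta>\theta_c$.*

*Proof.* (i) The function $\Psi$ solves the heat equation. If it vanishes on a simple closed curve, it vanishes inside by the maximum principle. By analyticity, $\Psi(\cdot,t)\equiv0$ for some $t$. This is impossible, because Gaussian convolution is injective.

(ii) For $\mu>0$, put $h=2\theta\mu/\sigma^2$. Then $\Psi$ has the sign of
$$\int_0^\infty U'e^{-2U/\sigma^2}\,e^{-\theta(x^2-x_1^2)/\sigma^2}\,\frac{\sinh hx}{\sinh hx_1}\,dx .$$
This integral increases strictly with $h$ and is positive for large $h$. Its limit at $h=0$ decreases strictly with $\theta$, is positive at $\theta=0$, and is negative for large $\theta$. ∎

## III. MFG formulation

In the game of Ref. [1], an agent follows $dx=(-U'(x)+u)\,dt+\sigma\,dW_t$. It minimizes the long time average of $\beta(x-\mu)^2+u^2/2\sigma^2$, where $\beta=1/(r\sigma^2)$ and $r>0$ is the control penalty. A steady state consists of a value function $v$, a cost $c$ and a probability density $f$ with
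$$c=\beta(x-\mu)^2-U'v'-\frac{\sigma^2}{2}v'^2+\frac{\sigma^2}{2}v'',\qquad f\propto e^{-2U/\sigma^2-2v},\qquad \mu=\int xf . \tag{2}$$

We use the Schrödinger form of these equations [13,14]. With $\psi=\sqrt f$ and $E=2c/\sigma^2$, the first two become $H\psi=E\psi$, where
$$H=-\partial_x^2+Q(x)+\kappa^2(x-\mu)^2,\qquad Q=\frac{U'^2}{\sigma^4}-\frac{U''}{\sigma^2},\qquad \kappa=\frac{1}{\sigma^2}\sqrt{\frac2r}. \tag{3}$$
Cheap control corresponds to large $\kappa$.

For arbitrary $\mu$, let $E(\mu,\kappa)$ be the lowest eigenvalue of $H$ and $\psi>0$ its normalized eigenfunction. Write $f=\psi^2$ and $m=\int xf$. The energy $E$ is even in $\mu$. At $\kappa=0$ we have $\psi\propto e^{-U/\sigma^2}$ and $E=0$.

Since $Q$ is a confining polynomial for large $|x|$, these objects are smooth in $(\mu,\kappa^2)$ up to $\kappa=0$ [15]. Moreover, $\psi$ has at least Gaussian decay, and its logarithmic derivatives grow at most polynomially, locally uniformly in the parameters. These standard facts justify the differentiations and integrations by parts below.

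### A. Stability analysis

First order perturbation theory gives
$$E_\mu=2\kappa^2(\mu-m)=\int Q'f,\qquad E_\kappa=2\kappa\int(x-\mu)^2f . \tag{4}$$
The second expression for $E_\mu$ follows by differentiating $H\psi=E\psi$ in $x$ and pairing with $\psi$. Thus the steady states are exactly the critical points of $E(\cdot,\kappa)$.

Let $0=\lambda_1>\lambda_2>\cdots$ and $\xi_i$ be the eigenvalues and normalized eigenfunctions, in $L^2(f\,dx)$, of the generator of the optimally controlled agent. This generator is conjugate to $-\frac{\sigma^2}{2}(H-E)$. In Ref. [1], the moving eigenvalues of the linearized game are shown to be the roots of
$$h(\lambda)=1+4\beta\sum_{i\ge2}\frac{\lambda_i\langle x,\xi_i\rangle^2}{\lambda_i^2-\lambda^2}.$$
Along the imaginary axis, $h$ increases with $|\lambda|$ from $\omega\equiv h(0)$ to $1$. It therefore has no root on that axis if $\omega>0$, and a pair of roots if $\omega<0$. We call a steady state *stable* in the first case and *unstable* in the second. Second order perturbation theory identifies this index as
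$$\omega=\frac{E_{\mu\mu}}{2\kappa^2}=1-m_\mu . \tag{5}$$

We need a formula for $\omega$ that avoids eigenfunctions. Let $V=Q+\kappa^2(x-\mu)^2$, and let a dot denote the derivative in either parameter. Differentiating $H\psi=E\psi$ gives
$$\big(f\,(\dot f/f)'\big)'=2f\,(\dot V-\dot E). \tag{6}$$
Introduce the Stein kernel of $f$ and a rescaled version of it,
$$\tau(x)=\frac1{f(x)}\int_x^\infty(y-m)f(y)\,dy>0,\qquad A=2\kappa\tau .$$
For the parameter $\mu$, Eq. (6) yields $(f_\mu/f)'=4\kappa^2\tau$. Integrating $m_\mu=\int(x-m)f_\mu$ by parts, we obtain
$$\omega=1-\int fA^2 . \tag{7}$$

Three limits will be used:
$$\lim_{|\mu|\to\infty}E(\mu,\kappa)=\infty,\qquad \lim_{\kappa\to0}\omega\big|_{\mu=0}=1,\qquad \lim_{\kappa\to\infty}\big[E(\mu,\kappa)-\kappa\big]=Q(\mu). \tag{8}$$
The first holds for $\kappa>0$ because $\min V\to\infty$. The second follows from the series for $h(0)$, since the variance and the inverse spectral gap stay bounded as $\beta\to0$. For the third, the trial function $e^{-\kappa(x-\mu)^2/2}$ gives the upper bound. For each $\epsilon>0$ there is $C$ with $Q(x)\ge Q(\mu)-\epsilon-C(x-\mu)^2$, and this gives the lower bound $E\ge Q(\mu)-\epsilon+\sqrt{\kappa^2-C}$.

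Finally, the dilated potential $\tilde U(y)=U(y/k)$, with the same $\sigma$, has
$$\tilde Q(y)=k^{-2}Q(y/k),\qquad \tilde E(\mu,\kappa)=k^{-2}E(\mu/k,k^2\kappa). \tag{9}$$
Dilation therefore rescales the bifurcation diagram and preserves stability.

### B. Design of bifurcation diagrams

The diagram is encoded by the smooth function $E_\mu/\mu$, which is even in $\mu$. Its zeros with $\mu\ne0$ are the flocks, and its sign at $\mu=0$ decides the stability of the zero mean state. We will prescribe this function on a rectangle
$$R=[-M,M]\times[\kappa_1,\kappa_2],\qquad M>0,\quad 0<\kappa_1<\kappa_2 .$$

We start from a constant $Q$, which is produced by the hyperbolic tangent drift familiar from Beneš's filter [16]. To first order, a perturbation of $Q$ changes $E$ by a Gaussian convolution, so the heat equation constrains it as in Eq. (1). We suppress the first order by using rapid oscillations, and work with their second order effect, in the spirit of Kapitza's effective potential [17]. Beats between nearby frequencies determine the dependence on $\mu$. Different carrier frequencies determine the dependence on $\kappa$.

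#### 1. Second order response of the oscillator

Let $\mathcal B\subset(0,\infty)$ be finite, let $J\ge1$, and consider the target
$$F(\mu,\kappa)=\sum_{b\in\mathcal B}\ \sum_{j=0}^{J-1}a_{bj}\,\kappa^je^{-b^2/4\kappa}\cos b\mu . \tag{10}$$
For bounded $P$, let $E_P(\mu,\kappa)$ be the lowest eigenvalue of $-\partial_y^2+\kappa^2(y-\mu)^2+P(y)$.

**Lemma III.1.** *For every large $k$ there is a finite sum of cosines $P$, with $\|P^{(i)}\|_\infty=O(k^{i-7J})$ for $i=0,1,2$, such that*
$$E_P(\mu,\kappa)=e_k(\kappa)+k^{-16J}F(\mu,\kappa)+O(k^{-20J})$$
*uniformly on $R$, where $e_k$ does not depend on $\mu$.*

*Proof.* Let $Y_t$ be the stationary Ornstein–Uhlenbeck process associated with the oscillator. It has mean $\mu$, variance $1/(2\kappa)$ and correlation $e^{-2\kappa t}$. The spectral gap is at least $2\kappa_1$, so the Rayleigh–Schrödinger expansion [15] reads
$$E_P=\kappa+\mathbb E P(Y_0)-\int_0^\infty \mathrm{Cov}\big(P(Y_0),P(Y_t)\big)\,dt+O(\|P\|_\infty^3), \tag{11}$$
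uniformly on $R$.

For $\nu,\nu'>0$, the Gaussian characteristic function and the substitution $s=e^{-2\kappa t}$ give
$$\int_0^\infty \mathrm{Cov}(\cos\nu Y_0,\cos\nu'Y_t)\,dt=\frac1{4\kappa}\sum_{\pm}e^{-(\nu\mp\nu')^2/4\kappa}\,\Phi\!\left(\pm\frac{\nu\nu'}{2\kappa}\right)\cos\big((\nu\mp\nu')\mu\big), \tag{12}$$
where $\Phi(z)=e^{-z}\int_0^1(e^{zs}-1)\,ds/s$. The term with frequency $\nu+\nu'$ is bounded by $C\nu\nu'e^{-(\nu^2+\nu'^2)/4\kappa}$. For the other term, Watson's lemma at $s=1$ gives
$$\Phi(z)=\sum_{j=0}^{3J-1}j!\,z^{-j-1}+O(z^{-3J-1}),\qquad z\to+\infty. \tag{13}$$

Choose a list $b_1,\dots,b_\Lambda$ in which each element of $\mathcal B$ appears exactly $3J$ times. Set
$$P(y)=k^{-7J}\sum_{l=1}^{\Lambda}\big[\cos(lky)+c_l\cos((lk+b_l)y)\big].$$
Put $z_l=l(l+b_l/k)$, and put $a_{bj}=0$ for $j\ge J$. For each $b$, determine the coefficients from
$$\sum_{l:\,b_l=b}c_l\,z_l^{-j-1}=-\frac{a_{bj}}{2^j\,j!}\,k^{2(j+1-J)},\qquad 0\le j<3J. \tag{14}$$
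The right sides are bounded as $k\to\infty$. The matrices converge to the invertible Vandermonde matrices $(l^{-2j-2})$. Hence $c_l=O(1)$, which gives the bounds on $P$.

Now insert $P$ into Eq. (11). The remainder is $O(k^{-21J})$. The following terms are $O(e^{-ck^2})$ for some $c>0$:

- the first order term;
- all sum-frequency terms in Eq. (12);
- the difference-frequency terms coming from two different values of $l$.

The difference-frequency term of a cosine with itself does not depend on $\mu$, and we include it in $e_k$.

Only the cross terms within each pair remain. By Eqs. (12) and (13), their sum is
$$-k^{-14J}\sum_l c_l\,e^{-b_l^2/4\kappa}\cos(b_l\mu)\sum_{j=0}^{3J-1}\frac{2^j\,j!\,\kappa^j}{(k^2z_l)^{j+1}}+O(k^{-20J-2}).$$
By Eq. (14), the main term equals $k^{-16J}F$. ∎

#### 2. Construction of the self-propulsion potential

**Theorem III.2.** *Fix $\alpha,\sigma,\epsilon>0$, $\gamma\in(0,1)$ and an integer $N\ge0$. Let $G$ be any smooth function on $R$ that is even in $\mu$. There are an admissible bistable potential $U$ and constants $k,C>0$ with the following properties.*

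*(a) The difference $U-U_\alpha$ is supported in $[-\epsilon,\epsilon]$, and $\|U-U_\alpha\|_{C^{3,\gamma}}<\epsilon$. Moreover, $U'''>0$ on $(0,\infty)$.*

*(b) The energy $\tilde E$ of $\tilde U=U(\cdot/k)$ satisfies*
$$\big\|\,C\,\tilde E_\mu/\mu-G\,\big\|_{C^N(R)}<\epsilon .$$

Thus $\tilde U$ realizes the prescribed diagram in $R$ itself. By Eq. (9), $U$ realizes it in the window $\{(\mu/k,k^2\kappa):(\mu,\kappa)\in R\}$. For both potentials, Lemma II.1 shows that the uncontrolled model has a single pitchfork. The inequality $U'''>0$ means that the uncontrolled model even satisfies the hypothesis of the GHS inequality.

*Proof.* **Step 1: reduction to Eq. (10).** Extend $\int_0^\mu sG(s,\kappa)\,ds$ to a smooth function that is even and periodic in $\mu$. Its cosine series converges in $C^{N+2}(R)$. Truncate the series and discard the term independent of $\mu$. For each remaining term $a_b(\kappa)\cos b\mu$, approximate $a_b(\kappa)e^{b^2/4\kappa}$ by a polynomial in $C^{N+2}[\kappa_1,\kappa_2]$.

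On functions even in $\mu$, the map
$$F\mapsto F_\mu/\mu=\int_0^1F_{\mu\mu}(s\mu,\kappa)\,ds \tag{15}$$
is bounded from $C^{N+2}(R)$ to $C^N(R)$. It therefore suffices to treat $G=F_\mu/\mu$ with $F$ as in Eq. (10). Take $P$ from Lemma III.1 and let $k\to\infty$.

**Step 2: definition of $U$.** Put $g=\alpha/\sigma^2$ and $W(x)=k^2[P(kx)-P(0)]$. Then $\|W\|_{C^2}=O(k^{6-7J})\to0$. Let $\varphi$ solve
$$\varphi''=(g+W)\varphi,\qquad \varphi(0)=1,\quad \varphi'(0)=0 .$$
It is even, and it is positive because $g+W>0$ for large $k$. Inserting $\bar U=-\sigma^2\log\varphi$ into the formula for $Q$ gives exactly $g+W$. Also, in $C^4[-1,1]$,
$$\bar U\to-\sigma^2\log\cosh(\sqrt g\,x)=-\frac{\alpha x^2}{2}+\frac{\alpha g x^4}{12}+O(x^6).$$

Since $W(0)=0$, the function $Z=\bar U-U_\alpha$ and its first three derivatives vanish at $0$. With $d=2\alpha g-6\alpha$, it follows that
$$Z^{(i)}(x)=(d+o(1))\frac{x^{4-i}}{(4-i)!},\qquad 0\le i\le4,$$
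uniformly for $|x|\le k^{-1/4}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1/2]$ and $0$ on $[-1/4,\infty)$. Define
$$\chi_k(x)=\chi\!\left(\frac{\log|x|}{\log k}\right),\qquad U=U_\alpha+\chi_kZ,$$
with $\chi_k(0)=1$. For $i\ge1$ we have $x^i\chi_k^{(i)}=O(1/\log k)$. Hence $\chi_kZ$ is bounded in $C^4$ and tends to zero in $C^3$, so it tends to zero in $C^{3,\gamma}$. It is supported in $|x|\le k^{-1/4}$, and there
$$U'=x\,[-\alpha+o(1)],\qquad U'''=x\,\big[6\alpha(1-\chi_k)+2\alpha g\chi_k+o(1)\big].$$
This proves bistability and (a).

**Step 3: comparison with the oscillator.** By Eq. (9),
$$\tilde Q=q_k+P+T,\qquad q_k=gk^{-2}-P(0),$$
where $T(y)=0$ for $|y|\le\sqrt k$. The functions $Q$ are bounded below, and bounded in modulus by $C(1+x^6)$, uniformly in $k$. Therefore $\tilde Q\ge-Ck^{-2}$ and $|T|\le C(1+y^6)$. By the min-max principle, the second eigenvalue of the operator $\tilde H$ belonging to $\tilde U$ is at least $3\kappa-Ck^{-2}$.

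Let $\psi_P$ be the normalized positive eigenfunction for $E_P$. It is uniformly bounded in $H^1$, and $\psi_P''\ge\psi_P$ outside a fixed interval. Thus $\psi_P\le Ce^{-|y|}$, and
$$\|(\tilde H-q_k-E_P)\psi_P\|=\|T\psi_P\|=O(e^{-\sqrt k/2}).$$
So $\tilde H$ has an eigenvalue within this distance of $q_k+E_P=\kappa+o(1)$, and that eigenvalue must be the lowest one. By Lemma III.1, the function
$$\rho(\mu,\kappa)=\tilde E(\mu,\kappa)-\tilde E(0,\kappa)-k^{-16J}\big[F(\mu,\kappa)-F(0,\kappa)\big]$$
satisfies $\|\rho\|_{C^0(R)}=O(k^{-20J})$.

**Step 4: derivatives.** For large $k$, the spectral gap of $\tilde H$ is at least $\kappa_1$. Also $1+y^2\le C(\tilde H+1)$ as quadratic forms, with $C$ independent of $k$. A small complex change of $(\mu,\kappa)$ adds to $\tilde H$ a quadratic polynomial with small coefficients, and so is a uniformly small form perturbation.

By analytic perturbation theory [15, Ch. VII], $\tilde E$ is holomorphic and uniformly bounded on a complex neighborhood of $R$ that does not depend on $k$. Cauchy's estimates show that $\rho$ is bounded in every $C^n(R)$. With $n=N+2$, the interpolation inequality gives
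$$\|\rho\|_{C^n}\le C\,\|\rho\|_{C^0}^{9/10}\,\|\rho\|_{C^{10n}}^{1/10}=O(k^{-18J}).$$
By Eq. (15), $k^{16J}\tilde E_\mu/\mu\to F_\mu/\mu$ in $C^N(R)$. This proves (b). ∎

**Corollary III.3.** *Fix $\sigma>0$, a window $R$ and $n\ge1$. Each of the following occurs for some admissible bistable potential.*

*(i) The zero mean state changes stability exactly $n$ times in $[\kappa_1,\kappa_2]$, arbitrarily near $n$ prescribed distinct interior points.*

*(ii) For every $\kappa\in[\kappa_1,\kappa_2]$, exactly $n$ stable flocks have $0<\mu\le M$.*

*(iii) The flocks in $R$ with $\mu>0$ form an arbitrarily small $C^1$ perturbation of any prescribed finite family of disjoint smooth simple closed curves in $(0,M)\times(\kappa_1,\kappa_2)$.*

*Proof.* For (i), let $G$ be a polynomial of degree $n$ in $\kappa$ with the prescribed zeros. For (ii), take $G=\prod_{i=1}^{2n}(\mu^2-\mu_i^2)$ with distinct $\mu_i\in(0,M)$. At a flock, $\tilde E_{\mu\mu}=\mu\,\partial_\mu(\tilde E_\mu/\mu)$, so stable and unstable flocks alternate. For (iii), multiply defining functions of the curves and of their mirror images. In each case the zeros are nondegenerate and persist under $C^1$-small perturbations of $G$. Apply Theorem III.2 with $N=1$ and use $\tilde U$. ∎

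By Lemma II.1(i), the diagrams in (iii) do not occur in the uncontrolled model for any admissible potential.

### C. A condition for a single pitchfork

Bistability of $U$ therefore does not control the diagram. We now show that the corresponding condition on $Q$ does. Call $Q$ a *double well* if $Q'<0$ on $(0,x_*)$ and $Q'>0$ on $(x_*,\infty)$ for some $x_*>0$.

#### 1. Non-zero mean steady states

We prove that every positive critical point of $E$ is a nondegenerate minimum, a strategy also used for magnetic band functions [18]. The last step folds the line about a center of symmetry and compares with a monotone weight. An argument of this kind appears in Ref. [10].

**Lemma III.4.** *If $Q$ is a double well, every steady state with $\mu>0$ is stable.*

*Proof.* By Eq. (9) we may take $\kappa=1$. At a steady state, $m=\mu$. Write $\psi_\pm(x)=\psi(\pm x)$, and define $f_\pm$ and $A_\pm$ in the same way. Consider the even functions
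$$\Pi=\psi_+\psi_-,\qquad D=\frac1{2\mu}\left(\log\frac{\psi_+}{\psi_-}\right)' .$$
Subtracting the equations for $\psi_+$ and $\psi_-$ gives $(\Pi D)'=-2x\Pi$. Hence $D>0$.

**Step 1: the sign of $1-D$.** Put $q=Q-E+1$ and $w=\psi'/\psi+x-\mu$. Using $\Pi'/\Pi=2\psi'/\psi-2\mu D$, direct differentiation gives
$$\big(e^{-(x-\mu)^2/2}\psi w\big)'=e^{-(x-\mu)^2/2}\psi\,q,\qquad \big(e^{-2\mu x}\,\Pi\,(D-1)\big)'=-2e^{-2\mu x}\,\Pi\,w . \tag{16}$$
By Rolle's theorem, a nonzero function that vanishes at $\pm\infty$ has fewer sign changes than its derivative. Since $Q$ is a double well, $q$ has at most four sign changes. By Eq. (16), $w$ has at most three, and $D-1$ has at most two.

For large $x$ we have $q>0$. Integrating Eq. (16) from $+\infty$ then gives $w<0$ and $D<1$ for large $x$. Since $D$ is even and positive, there is $x_0\ge0$ with
$$(x-x_0)\big(1-D(x)^2\big)\ge0\quad\text{for }x>0, \tag{17}$$
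and the inequality is strict for large $x$.

**Step 2: a formula for $\omega$.** We have $(fA)'=-2(x-\mu)f$ and $(fD)'=2\mu fD^2-2xf$. Therefore
$$\big(f(A-D)\big)'=2\mu f(1-D^2),\qquad\text{and so}\qquad \int f(1-D^2)=0. \tag{18}$$
Let $B(x)=\int_0^x(A+D)$. Equations (7) and (18), with an integration by parts, give
$$\omega=\int f(D^2-A^2)=2\mu\int f(1-D^2)B .$$
For $x>0$, set
$$p=\frac{f_+}{f_++f_-},\qquad B_\pm=\int_0^x(A_\pm+D),\qquad \Theta=pB_+-(1-p)B_- .$$
Fold the last integral onto the half-line, and use Eq. (18) to subtract a constant:
$$\omega=2\mu\int_0^\infty(f_++f_-)(1-D^2)\big[\Theta-\Theta(x_0)\big]\,dx. \tag{19}$$

**Step 3: monotonicity of $\Theta$.** Since $D>0$, the function $p$ increases strictly from $p(0)=1/2$. The function $\Delta=f_+A_+-f_-A_-$ vanishes at $0$ and at $\infty$, and
$$\Delta'=2(f_++f_-)\big[\mu-(2p-1)x\big].$$
The bracket decreases strictly from $\mu$ to $-\infty$. Thus $\Delta$ first increases and then decreases, so $\Delta>0$ on $(0,\infty)$. Consequently
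$$\Theta'=p'(B_++B_-)+(2p-1)D+\frac{\Delta}{f_++f_-}>0 .$$
Equations (17) and (19) now give $\omega>0$. ∎

#### 2. The zero mean steady state

Let $\omega_0(\kappa)$ be the index at $\mu=0$. In this part a dot denotes $\partial/\partial(\kappa^2)$, and $\eta=-\dot f/f$.

**Lemma III.5.** *For every admissible $U$, the function $\eta$ increases strictly on $(0,\infty)$. If $Q$ is a double well, then $\dot\omega_0<0$ at every zero of $\omega_0$.*

*Proof.* Let $S(x)=\int_0^x\tau$. At $\mu=0$ the function $f_\mu$ is odd, so $f_\mu=4\kappa^2Sf$. Equations (4) and (5) give
$$\omega_0=4\int_0^\infty Q'\,Sf\,dx. \tag{20}$$
For a function $\phi$ on $(0,\infty)$, define the tail average
$$\bar\phi(x)=\frac{\int_x^\infty\phi(y)\,yf(y)\,dy}{\int_x^\infty yf(y)\,dy}.$$
If $\phi$ increases strictly, so does $\bar\phi$.

Put $m_2=\int x^2f$. Equation (6) gives $f\eta'=2\int_x^\infty(y^2-m_2)f$. Using $S$ as the coordinate on the half-line, this reads
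$$\frac{d\eta}{dS}=2\bar\phi,\qquad \phi(y)=y-\frac{m_2}{y}.$$
The right side vanishes at $x=0$ and increases strictly. Thus $\eta$ is a strictly increasing convex function of $S$.

Next, $\dot\tau=\tau(\eta-\bar\eta)$. Regarding $\eta$ and $\bar\eta$ as functions of $S$, we obtain
$$\zeta\equiv-\frac{\partial\log(Sf)}{\partial(\kappa^2)}=\int_0^1\big[\eta(S)-\eta(sS)\big]\,ds+\int_0^1\bar\eta(sS)\,ds .$$
The first integral increases with $S$ because $\eta$ is increasing and convex. The second increases strictly because $\bar\eta$ does. At a zero of $\omega_0$, Eq. (20) therefore gives
$$\dot\omega_0=-4\int_0^\infty Q'\,\big[\zeta(x)-\zeta(x_*)\big]\,Sf\,dx<0 . \qquad ∎$$

**Theorem III.6.** *Let $U$ be admissible and let $Q$ be a double well. There is $r_c\in(0,\infty)$ with the following properties.*

*(i) For $r\ge r_c$, the zero mean state is the only steady state. It is stable for $r>r_c$.*

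*(ii) For $r<r_c$, there are exactly three steady states. The zero mean state is unstable. The other two are stable and have means $\pm\mu(r)$, where $\mu(r)$ is smooth and tends to $0$ as $r\uparrow r_c$.*

*Proof.* By Lemma III.4, $E_\mu$ crosses zero strictly upward at each positive zero. It therefore has at most one positive zero. It has none if $\omega_0>0$. It has one if $\omega_0<0$, since $E\to\infty$ as $\mu\to\infty$.

By Eq. (8), $\omega_0>0$ for small $\kappa$. For large $\kappa$, Eq. (8) gives $E(x_*,\kappa)<E(0,\kappa)$. Then $E$ has a positive minimizer, so $\omega_0\le0$. Lemma III.5 shows that $\omega_0$ has exactly one zero $\kappa_c$, and is negative beyond it.

At $\kappa_c$ there is no positive critical point, since it would be nondegenerate and would persist to smaller $\kappa$. Hence $E_\mu(a,\kappa_c)>0$ for every $a>0$. By continuity, the positive critical point lies below $a$ when $\kappa>\kappa_c$ is close enough to $\kappa_c$. Smoothness of the branch follows from the implicit function theorem. ∎

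### D. Results for the quartic potential

For $U=U_\alpha$ and $g=\alpha/\sigma^2$,
$$Q=g^2x^2(x^2-1)^2-g(3x^2-1),\qquad Q'=2gx\,\big(3gx^4-4gx^2+g-3\big). \tag{21}$$
The last factor has one positive root if $g\le3$, and two if $g>3$. Thus $Q$ is a double well exactly when $\sigma^2\ge\alpha/3$.

**Theorem III.7.** *(i) If $\sigma^2\ge\alpha/3$, the game with potential $U_\alpha$ has the single pitchfork of Theorem III.6.*

*(ii) If $\sigma^2>\alpha/3$, the same holds after any smooth even perturbation of $U_\alpha$ that is supported in $[-1,1]$ and sufficiently small in $C^4$. In this range, Theorem III.2 is false with $C^4$ in place of $C^{3,\gamma}$.*

*(iii) If $\sigma^2<\alpha/3$, the zero mean state for $U_\alpha$ is stable for all sufficiently large $r$ and all sufficiently small $r$, and unstable on some interval in between. For small $r$ there are at least five steady states.*

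*Proof.* Part (i) follows from Eq. (21) and Theorem III.6.

For (ii), $Q'$ has three simple zeros when $g<3$. A perturbation as stated changes $Q'$ only in $[-1,1]$, and by a small amount in $C^1$. So $Q$ remains a double well. This excludes, for example, the diagram of Corollary III.3(i) with $n=2$.

For (iii), stability at large $r$ follows from Eq. (8). At $\mu=0$, Eqs. (4) and (7) and the Cauchy–Schwarz inequality give
$$E_\kappa=2\kappa\int x^2f=\int fA\le\sqrt{1-\omega_0}.$$
If $\omega_0\ge0$ for all $\kappa$, then $E(0,\kappa)\le\kappa$, because $E(0,0)=0$. This contradicts $E(0,\kappa)-\kappa\to Q(0)=g>0$. Hence $\omega_0<0$ on some interval.

Now let $\kappa\to\infty$, still with $\mu=0$. Differentiating the eigenvalue equation in $\mu$ and in $x$ gives $(H-E)(\psi_\mu+\psi')=-Q'\psi$. By Eq. (4),
$$E_{\mu\mu}=\int Q''f-2\big\langle Q'\psi,(H-E)^{-1}Q'\psi\big\rangle_{L^2(dx)}, \tag{22}$$
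where the inverse is taken on odd functions.

The spectral gap is at least $3\kappa+\min Q-E$, which tends to infinity. Since $\kappa^2\int x^2f\le E-\min Q=O(\kappa)$, the density concentrates at $0$. Its even moments decrease with $\kappa$, because $\dot f=-\eta f$ and $\eta$ increases with $|x|$ by Lemma III.5. Thus all moments stay bounded, and the last term in Eq. (22) tends to zero. We conclude that
$$E_{\mu\mu}(0,\kappa)\to Q''(0)=2g(g-3)>0 .$$
This is stability at small $r$.

Finally, $Q(1)=-2g<Q(0)$, so $E(1,\kappa)<E(0,\kappa)$ for large $\kappa$. Since $0$ is a strict local minimum, $E$ has a local maximum in $(0,1)$ and a global minimum at another positive point. Reflection gives five steady states. ∎

At the value $\sigma=0.5$ used in Ref. [1], the zero mean state therefore regains stability precisely when $\alpha>3/4$. This agrees with the second bifurcation computed there for $\alpha=1.5$.

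## IV. Conclusions

The resemblance between the flocking game and the uncontrolled model does not extend to general bistable self-propulsion. Even arbitrarily close to the quartic in $C^{3,\gamma}$, there is no bound on the number of stable flocks or of transitions, and isolas occur. A single pitchfork is guaranteed when $Q$ is a double well. For the quartic this condition is also necessary, and it gives the critical noise $\sigma^2=\alpha/3$.

The construction controls only a bounded window, and the stability margins of the designed states are very small. It shows which diagrams are possible, but it is not a robust design procedure. For the quartic with $\sigma^2<\alpha/3$, we have proved that there are at least two changes of stability. Whether there are exactly two, as the computations of Ref. [1] suggest, is not settled here.
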